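# The Exact Limit of Gradient-based Algorithms for Smoothed Online Convex Optimization with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with switching costs and multi-step-ahead predictions, when the stage costs are accessed through gradients. The regret bound of Li and Li's Receding Horizon Inexact Gradient (RHIG) decays geometrically in the lookahead and in the lead time of a prediction error. Its rate does not match their lower bound $\rho_0$. We determine the best possible rate $\rho_\star$ for algorithms that evaluate $m$ parallel batches of gradients per stage. For $m=1$, the class containing RHIG, $\rho_\star$ is given by a cubic equation and lies strictly between $\rho_0$ and the triple momentum rate. With an exact window of length $W$, the minimax regret is $\Theta(\rho_\star^WT)$. With noisy predictions, the errors can be discounted at rate $\rho$ if and only if $\rho>\rho_\star$, and the best coefficient grows as $1/(\rho-\rho_\star)$. The lower bounds cover randomized algorithms. A new algorithm attains them, and for $m=1$ it uses as many stage-cost gradients as RHIG.

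## 1 Introduction

In smoothed online convex optimization (SOCO), an agent chooses actions $x_1,\dots,x_T$ and pays a stage cost $f_t(x_t)$ and a switching cost $d(x_t,x_{t-1})$. Before acting, it receives predictions of the future stage costs. We take the $f_t$ to be $\alpha$-strongly convex and $l_f$-smooth, and $d$ to be convex and $l_d$-smooth. The total cost is then $L$-smooth, with $L=l_f+2l_d$.

Li and Li [1] showed that one gradient of each prediction is enough to make good use of it. Their algorithm RHIG, with lookahead $W$ and initialization oracle $\phi$, has dynamic regret

$$
\mathrm{Reg}\le A\rho^W\,\mathrm{Reg}(\phi)+\zeta\sum_{k=1}^W\rho^{k-1}\|\boldsymbol\delta(k)\|^2. \tag{1}
$$

Here $\boldsymbol\delta(k)$ collects the $k$-step-ahead prediction errors and $\rho=1-\alpha/(4L)$. They also gave a lower bound with rate

$$\rho_0=\Big(\frac{\sqrt L-\sqrt\alpha}{\sqrt L+\sqrt\alpha}\Big)^2,$$

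and left open the gaps in $\rho$ and $\zeta$. This leads to our question: *how small can $\rho$ and $\zeta$ be for a gradient-based algorithm?*

The best rate has been unknown even for exact predictions. Gradient, accelerated and proximal methods were analyzed in [2, 4]. The best rate we know of is $\rho_{\rm TM}=(1-\sqrt{\alpha/L})^2$, obtained without constraints by Receding Horizon Triple Momentum (RHTM) [3]. The authors of [3] observed that the gap between $\rho_0$ and $\rho_{\rm TM}$ mirrors a gap in offline optimization. Drori and Taylor [5] later closed the offline gap in favor of triple momentum, which suggests that RHTM might be optimal. We show that neither rate is the answer when $l_f>\alpha$ and $l_d>0$.

**Our contributions.** Consider algorithms that, like RHIG, evaluate one parallel batch of gradients per stage. We prove that their optimal rate is

$$
\rho_\star=q^2,\qquad\text{where } q\in(0,1)\text{ solves }\quad(1-q)^2\Big(l_f+\frac{2-q}{2}\,l_d\Big)=\alpha .
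$$

It satisfies $\rho_0<\rho_\star<\rho_{\rm TM}$. We obtain the corresponding rate for any number $m$ of batches.

We first give an algorithm, Receding Horizon Proximal Momentum (RHPM), that achieves this rate for general switching costs and convex constraints (Theorem 1). We then construct non-quadratic instances on which no algorithm in the class does better, even with randomization and arbitrarily large batches (Theorem 2).

Together, the theorems give the minimax regret $\Theta(\rho_\star^WT)$ for an exact window (Corollary 1). They also show that (1) is achievable exactly when $\rho>\rho_\star$, and that the best $\zeta$ is $\Theta(1/(\rho-\rho_\star))$ near this threshold (Corollary 2).

**Additional related work:** Each stage cost in our lower bound is a modified Drori–Taylor function [5, Corollary 3]. Sliding a hard function along the coordinates appears in [9], for quadratics without predictions or switching costs. Hiding coordinates by a random rotation is standard [10, 11]. The new ingredients are the coupling of these functions through the switching cost and the design of the prediction errors.

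Our iteration is a proximal form of triple momentum [6], analyzed with the weighted off-by-one inequality of [8]. A proximal triple momentum method for offline composite problems is given in [7]. We need an analysis in exponentially weighted norms, in the spirit of [14], and we give it in full. Model predictive control with prediction errors and exact subproblem solutions is studied in [12]. Trade-offs between speed and sensitivity to random gradient noise are studied in [13].

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\nabla_\tau$ is the partial gradient in the $\tau$-th action. We set $M=l_f-\alpha$ and $\beta=l_d/2$. A *constant* depends only on $\alpha,l_f,l_d,m$. The symbols $\lesssim$, $O$ and $\Theta$ hide constants.

## 2 Problem Formulation

Let $\mathbb X\subseteq\mathbb R^n$ be closed and convex, and let $x_0\in\mathbb X$. The total cost is

$$C(\boldsymbol x)=\sum_{t=1}^T\big[f_t(x_t)+d(x_t,x_{t-1})\big].$$

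**Prediction models.** The prediction of $f_\tau$ issued at the start of stage $t\le\tau$ is $f_{\tau|t-1}$, with $f_{\tau|s}=f_{\tau|0}$ for $s<0$. As suggested in [1, Section 4], we measure errors on gradients:

$$
\delta_t(k)=\sup_x\|\nabla f_t(x)-\nabla f_{t|t-k}(x)\|,\qquad \|\boldsymbol\delta(k)\|^2=\sum_{t=1}^T\delta_t(k)^2 .
$$

In the parametric model of [1], $f_t=f(\cdot\,;\theta_t)$ and $\nabla_xf$ is $h$-Lipschitz in $\theta$. There $\delta_t(k)$ is at most $h$ times the parameter error, so our upper bound applies. Our lower bound can also be put in parametric form (Appendix C.3).

**Protocols.** An *$m$-batch algorithm* knows $T,\mathbb X,x_0,d,\alpha,l_f$ and the initial predictions $f_{\tau|0}$. At stage $t$ it does the following.

- It submits $m$ successive batches of at most $B$ queries each. A query names a point of $\mathbb R^n$ and a function $f_s$ or $f_{\tau|s}$ with $s<t$.
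- After each batch, it receives the function values and gradients.
- After the last batch, it plays $x_t\in\mathbb X$.

Randomization and all other computation are free. The number $B$ may depend on $T$ and $W$, but not on $n$.

An initialization oracle $\phi$ supplies a point $x_{t+W}(0)\in\mathbb X$ by the end of the first batch of stage $t$, and $x_1(0)=x_0$. Online gradient descent is an example.

**Performance metrics.** Let $\boldsymbol x^*$ minimize $C$ over $\mathbb X^T$. The dynamic regret is $\mathrm{Reg}=C(\boldsymbol x)-C(\boldsymbol x^*)$. Likewise, $\mathrm{Reg}(\phi)=C(\boldsymbol x(0))-C(\boldsymbol x^*)$.

**Assumption 1.** *All stage costs and predictions are $\alpha$-strongly convex and $l_f$-smooth on $\mathbb R^n$, where $l_f>\alpha>0$. The switching cost is convex and $l_d$-smooth on $\mathbb R^{2n}$, where $l_d>0$.*

As in [2], we impose these conditions on the whole space, because queries may fall outside $\mathbb X$. They imply that $C$ is $\alpha$-strongly convex and $L$-smooth.

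**The critical rate.** Let $q\in(0,1)$ solve

$$
M\,\frac{(1-q)^2}{q(2-q)}+\beta\,\frac{(1-q^m)^2}{q^m}=\alpha,\qquad\text{and set}\qquad\rho_\star=\rho_\star(m)=q^{2m}. \tag{2}
$$

The left side decreases strictly from $\infty$ to $0$, so $q$ is unique. For $m=1$, equation (2) is the cubic in Section 1.

## 3 Receding Horizon Proximal Momentum (RHPM)

### 3.1 Preliminary: RHIG as a one-batch algorithm

At stage $t$, RHIG updates a tentative action for each $\tau\in\{t,\dots,t+W-1\}$. Each update evaluates $\nabla f_{\tau|t-1}$ at a point computed during stage $t-1$. These evaluations therefore form a single batch. The same is true of its accelerated variants [2, 3].

These methods simulate an offline method for $C$, and their known rates depend only on $L/\alpha$. To do better, we treat the stage costs and the switching cost separately.

### 3.2 Our algorithm: RHPM

Let $I_t=\{t,\dots,t+W-1\}\cap\{1,\dots,T\}$. For $z=(z_\tau)_{\tau\in I_t}$, let $D_t(z)$ be the sum of the switching costs in $C$ that involve an index of $I_t$. In $D_t$, the action just before $I_t$ is frozen at its played value, or at $x_0$. The action just after $I_t$, if there is one, is frozen at $x_{t+W}(0)$.

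The algorithm uses a constant integer $J\ge1$, chosen in Appendix B.2. If $W<J$, it plays $\boldsymbol x(0)$. Otherwise it runs as follows.

**Algorithm 1 (RHPM).** Each index $\tau$ starts with $y_\tau=x_\tau(0)$. For $t=2-W,\dots,T$, perform the following iteration $m$ times, and then play $x_t$ if $t\ge1$.

1. In one batch, compute $\hat p_\tau=(\nabla f_{\tau|t-1}(y_\tau)-\alpha y_\tau)/M$ for all $\tau\in I_t$. In the first iteration involving $\tau$, also set $v_\tau=(1-q^2)y_\tau+q^2\hat p_\tau$.
2. Let $z$ minimize, over $\mathbb X^{I_t}$,
$$
D_t(z)+\sum_{\tau\in I_t}\Big[\frac\alpha2\|z_\tau\|^2+\frac{M}{2-q^2}\Big(\frac{1-q^2}{2}\|z_\tau\|^2-\langle v_\tau-2\hat p_\tau,z_\tau\rangle\Big)\Big].
$$
3. For $\tau\in I_t$, compute in this order
$$
a_\tau=\frac{v_\tau-2\hat p_\tau-(1-q^2)z_\tau}{2-q^2},\qquad v_\tau\leftarrow(1-q^2)z_\tau-q^2a_\tau,\qquad y_\tau\leftarrow q^2(y_\tau-\hat p_\tau)+v_\tau .
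$$
4. In the first iteration of the stage, commit to $x_{t+J-1}=z_{t+J-1}$ if $t+J-1\in I_t$.

Three features distinguish RHPM from RHIG.

- (Step 2) The switching cost is handled by a convex program that involves no stage cost. For $\mathbb X=\mathbb R^n$ and $d=\frac\beta2\|x-x'\|^2$, this is a tridiagonal system, solvable in $O(Wn)$ operations.
- (Step 3) The momentum is tuned by (2), which splits $\alpha$ into two parts. The first gives contraction by $q$ per batch. The second makes the influence of an error decay by $q^m$ per stage of distance.
- (Step 4) Each action is fixed slightly early. This keeps it away from the frozen left end of the window, so that past mistakes are not amplified.

## 4 Regret Upper Bound

We first place the critical rate among the known ones.

**Lemma 1.** $\ \rho_\star(2)<\rho_0<\rho_\star(1)<\rho_{\rm TM}<1-\alpha/(4L)$.

For $(\alpha,l_f,l_d)=(2,5,4)$, these five rates are approximately $0.178$, $0.191$, $0.250$, $0.369$ and $0.962$.

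**Theorem 1 (Regret bound of RHPM).** *Under Assumption 1 there is a constant $K$ such that, for every $W\ge0$, every oracle $\phi$ and every $\rho\in(\rho_\star,1)$,*

$$
\mathrm{Reg}(\mathrm{RHPM})\le K\rho_\star^W\,\mathrm{Reg}(\phi)+\frac{K}{\rho-\rho_\star}\sum_{k=1}^W\rho^{k-1}\|\boldsymbol\delta(k)\|^2 .
$$

The algorithm does not depend on $\rho$, so all these bounds hold simultaneously.

**Impact of $l_f$ and $l_d$.** As $\alpha\to0$, equation (2) gives

$$1-\rho_\star\sim2\sqrt{\frac{\alpha}{l_f/m^2+l_d/2}}.$$

In comparison, $1-\rho_{\rm TM}\sim2\sqrt{\alpha/(l_f+2l_d)}$. When the switching cost dominates, one-batch RHPM thus has about twice the decay exponent of RHTM.

**Impact of $m$.** Two batches per stage already beat $\rho_0$. This is consistent with [1, Theorem 3], whose instance has $l_f=\alpha$. As $l_f\downarrow\alpha$, the rates $\rho_\star(m)$ and $\rho_0$ have the same limit.

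## 5 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There are constants $c>0$ and $\gamma_0\in(q,1)$ with the following property. Let $\gamma\in[q,\gamma_0]$, $W\ge1$ and $T\ge2W+\rho_\star^{-W}/c$, and let $n$ be large enough in terms of $\gamma,W,T,B$. Let $\mathbb X$ be $\mathbb R^n$ or the unit ball, with $x_0=0$ and $d(x,x')=\frac\beta2\|x-x'\|^2$. For every $m$-batch algorithm there is an instance satisfying Assumption 1 such that*

*(i) $\|\nabla f_t(0)\|\le1$ for all $t$;*

*(ii) $\delta_t(k)\le(\gamma-q)\gamma^{m(W-k)}$ for $k\le W$, and $\delta_t(k)\le1$ for $k>W$;*

*(iii) $\mathbb E[\mathrm{Reg}]\ge c\,\gamma^{2mW}T$.*

Taking $\gamma=q$ makes the predictions exact within the window.

**Corollary 1 (Exact predictions).** *Take $\mathbb X,x_0,d,W,T$ as in Theorem 2. Over instances of all dimensions with $\|\nabla f_t(0)\|\le1$ and $\boldsymbol\delta(k)=0$ for $k\le W$, the minimax expected regret of $m$-batch algorithms is $\Theta(\rho_\star^WT)$.*

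On the unit ball, the hard instances have path length $O(T)$ and function variation $V_T=O(T)$. Hence $\rho_\star$ also limits the rate in bounds stated through these quantities, such as those of [1, 2].

Taking $\gamma>q$ settles the prediction error term. For $\rho\in(0,1)$, call $\zeta$ *achievable* if there is $A<\infty$ such that, for every $W$, some $m$-batch algorithm satisfies (1) in expectation for all instances and oracles. Let $\zeta_\star(\rho)$ be the infimum of the achievable $\zeta$.

**Corollary 2 (Noisy predictions).** *The coefficient $\zeta_\star(\rho)$ is finite if and only if $\rho>\rho_\star$. Moreover,*

$$\zeta_\star(\rho)=\Theta\Big(\frac1{\rho-\rho_\star}\Big)\qquad\text{as }\rho\downarrow\rho_\star .$$

The two terms of (1) thus have the same threshold, but only the first attains it.

**Why quadratic instances do not suffice.** Suppose that $C$ is quadratic, $\mathbb X=\mathbb R^n$ and the window is exact. Running Chebyshev's iteration in the pipeline of [2] gives a one-batch algorithm with regret at most $4\rho_0^W\mathrm{Reg}(\phi)$. Such instances therefore cannot reveal the gap between $\rho_0$ and $\rho_\star(1)$.

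## 6 Conclusion

We have found the optimal rate in regret bounds of the form (1) for any fixed number of gradient batches per stage. We have also found the order of the optimal error coefficient near that rate. Three questions remain: the dependence of $K$ and $c$ on the condition numbers, the optimal rate in a fixed dimension, and the optimal rate when $d$ is also available only through gradients.

# Appendices

Appendix A proves Lemma 1, Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves the corollaries. Symbols introduced in an appendix are local to it.

## A Proof of Lemma 1

Each of the first four rates equals $r^2$, where $r\in(0,1)$ solves $\frac{(1-r)^2}{r}\Lambda(r)=\alpha$. In the order of the lemma, $\Lambda(r)$ is

$$
\frac{M\sqrt r}{(1+\sqrt r)^2(2-\sqrt r)}+\beta,\qquad \frac M4+\beta,\qquad\frac{M}{2-r}+\beta,\qquad\frac{M+4\beta}{2-r}.
$$

At each $r\in(0,1)$ these four numbers are strictly increasing. The left side of each equation is strictly decreasing in $r$, so the roots are ordered in the same way. Finally, $(1-x)^2<1-x^2/4$ for $x=\sqrt{\alpha/L}\in(0,1)$. ∎

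## B Proof of Theorem 1

### B.1 Supportive lemmas

Fix a stage $t$. Let $D_t^*$ be $D_t$ with its frozen end values replaced by the corresponding entries of $\boldsymbol x^*$, where $x_0^*=x_0$. Call positive weights $(\omega_\tau)_{\tau\in I_t}$ *admissible* if the ratio of any two adjacent weights lies in $[\rho_\star,1/\rho_\star]$. Write $\langle z,z'\rangle_\omega=\sum_\tau\omega_\tau\langle z_\tau,z'_\tau\rangle$.

**Lemma 2 (Weighted monotonicity).** *Let $s=\beta(1-q^m)^2/q^m$. For admissible weights and all $z,z'$,*

$$\langle\nabla D_t^*(z)-\nabla D_t^*(z'),\,z-z'\rangle_\omega\ge-s\|z-z'\|_\omega^2 .$$

*Proof.* A term of $D_t^*$ with a frozen argument contributes a nonnegative amount, by convexity. Consider a term with two free arguments, whose weights are $\omega$ and $\omega'$. Let $\xi\in\mathbb R^{2n}$ be the difference of its arguments at $z$ and $z'$, and let $g$ be the difference of its gradients. Put $\Omega=\mathrm{diag}(\omega I,\omega'I)$.

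Cocoercivity of $\nabla d$ [15, Theorem 2.1.5] gives $\|g-\beta\xi\|\le\beta\|\xi\|$. Hence

$$\langle\Omega\xi,g\rangle\ge\beta\big(\langle\Omega\xi,\xi\rangle-\|\Omega\xi\|\|\xi\|\big).$$

Moreover,

$$
\|\Omega\xi\|\|\xi\|\le\frac{\|\Omega\xi\|^2}{2\sqrt{\omega\omega'}}+\frac{\sqrt{\omega\omega'}}2\|\xi\|^2=\frac12\Big(\sqrt{\tfrac{\omega}{\omega'}}+\sqrt{\tfrac{\omega'}{\omega}}\Big)\langle\Omega\xi,\xi\rangle\le\frac{q^m+q^{-m}}2\langle\Omega\xi,\xi\rangle .
$$

So the term contributes at least $-\frac s2\langle\Omega\xi,\xi\rangle$. Each index occurs in at most two terms. ∎

Now fix one iteration and one index $\tau\in I_t$, and drop the subscript $\tau$ where possible. Define

$$
g(y)=\frac1M\Big[f_\tau(y)-f_\tau(x^*)-\langle\nabla f_\tau(x^*),y-x^*\rangle-\frac\alpha2\|y-x^*\|^2\Big],
$$

$$
E(y)=g(y)-\tfrac12\|\nabla g(y)\|^2,\qquad Y(y)=y-x^*-\nabla g(y).
$$

The function $g$ is convex and $1$-smooth. By [15, Theorem 2.1.5],

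$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\tfrac12\|\nabla g(y')-\nabla g(y)\|^2 .$$

This rearranges to

$$E(y')\ge E(y)+\langle\nabla g(y),Y(y')-Y(y)\rangle. \tag{3}$$

Since $E$, $Y$ and $\nabla g$ vanish at $x^*$, it follows that $E\ge0$.

Let $y$ be the current query point, and put

$$p=\nabla g(y),\qquad p^*=\frac{\nabla f_\tau(x^*)-\alpha x^*}{M},\qquad e=\hat p-p^*-p .$$

Then $\|e\|\le\delta_\tau(\tau-t+1)/M$. Let $y^-,e^-$ be the values of $y,e$ in the previous iteration, with $y^-=y$ and $e^-=e$ in the first iteration of $\tau$. Let $y^+,v^+$ be the outputs of Step 3. The energies before and after the iteration are

$$
\begin{aligned}
\Phi&=4q^2E(y^-)+\|w\|^2,& w&=y-x^*-q^2Y(y^-),\\
\Phi^+&=4q^2E(y)+\|w^+\|^2,& w^+&=y^+-x^*-q^2Y(y).
\end{aligned}
$$

Thus $\Phi^+$ is the value of $\Phi$ in the next iteration. Finally, set

$$
\epsilon=\frac{\nabla_\tau D_t(z)-\nabla_\tau D_t^*(z)}{M},\qquad\eta=\|e^-\|+2\|e\|+2\|\epsilon\|,\qquad\pi=\langle\nabla_\tau C(\boldsymbol x^*),z_\tau-x_\tau^*\rangle .
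$$

Optimality of $\boldsymbol x^*$ gives $\pi\ge0$.

**Lemma 3 (One iteration).** *Let $c_1=2q^2(1-q^2)(3-q^2)/M$. For admissible weights,*

$$
\sum_{\tau}\omega_\tau\big(\Phi^+_\tau-q^2\Phi_\tau+c_1\pi_\tau\big)\le\sum_\tau\omega_\tau\Big(2\eta_\tau\big(\sqrt{\Phi_\tau}+\sqrt{\Phi_\tau^+}\big)+\eta_\tau^2\Big). \tag{4}
$$

*In addition, $(1-q^2)\|z_\tau-x^*_\tau\|\le\sqrt{\Phi_\tau}+\sqrt{\Phi_\tau^+}+\eta_\tau$.*

*Proof.* Add $q^2$ times (3) at $y'=y^-$ to $1-q^2$ times (3) at $y'=x^*$. This gives $E(y)\le q^2E(y^-)+\langle p,w-p\rangle$, which is equivalent to

$$4E(y)+\|w-2p\|^2\le\Phi. \tag{5}$$

The optimality condition of Step 2 reads $Ma=\alpha z_\tau+\nabla_\tau D_t(z)+\nu$, with $\nu$ in the normal cone of $\mathbb X$ at $z_\tau$. Put $\tilde z=z_\tau-x_\tau^*$ and $b=a+p^*-\epsilon$. Then

$$Mb=\alpha\tilde z+\nabla_\tau D_t^*(z)-\nabla_\tau D_t^*(\boldsymbol x^*)+\nu+\nabla_\tau C(\boldsymbol x^*).$$

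Since $\langle\nu,\tilde z\rangle\ge0$, Lemma 2 and (2) yield

$$
\langle b,\tilde z\rangle_\omega\ge\sigma\|\tilde z\|_\omega^2+\frac1M\sum_\tau\omega_\tau\pi_\tau,\qquad\sigma=\frac{\alpha-s}{M}=\frac{(1-q)^2}{q(2-q)}. \tag{6}
$$

By Cauchy–Schwarz, also $\|b\|_\omega\ge\sigma\|\tilde z\|_\omega$.

Define $U=(1-q^2)\tilde z+(2-q^2)b$ and $U'=(1-q^2)\tilde z-q^2b$. Expanding,

$$
q^2\|U\|_\omega^2-\|U'\|_\omega^2=(1-q^2)\Big[-(1-q^2)^2\|\tilde z\|_\omega^2+2q^2(3-q^2)\langle b,\tilde z\rangle_\omega+q^2(4-q^2)\|b\|_\omega^2\Big].
$$

This expression vanishes when $b=\sigma\tilde z$, because then $U'=qU$. The coefficients of $\langle b,\tilde z\rangle_\omega$ and $\|b\|_\omega^2$ are positive, so the two lower bounds above give

$$q^2\|U\|_\omega^2-\|U'\|_\omega^2\ge c_1\sum_\tau\omega_\tau\pi_\tau. \tag{7}$$

Let $v^*=(1-q^2)x^*+q^2p^*$. Steps 1 and 3 give $w=v-v^*-q^2e^-$ and $w^+=v^+-v^*-q^2e$. The definitions of $a$ and $v^+$ then give

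$$U=w-2p+q^2e^--2e-(2-q^2)\epsilon,\qquad U'=w^++q^2e+q^2\epsilon .$$

So $U$ is within $\eta$ of $w-2p$, and $U'$ is within $\eta$ of $w^+$. Also $\|w-2p\|\le\sqrt\Phi$ by (5), and $\|w^+\|\le\sqrt{\Phi^+}$. Using (5) again,

$$
\Phi^+-q^2\Phi\le\|w^+\|^2-q^2\|w-2p\|^2\le\|U'\|^2-q^2\|U\|^2+2\eta\big(\sqrt\Phi+\sqrt{\Phi^+}\big)+\eta^2 .
$$

Summing with the weights and applying (7) proves (4). The last claim follows from $2(1-q^2)\tilde z=q^2U+(2-q^2)U'$. ∎

### B.2 Proof of Theorem 1

Assume first that $W\ge J$. The constants hidden below do not depend on $J$ or $\rho$.

Each index takes part in $N=mW$ iterations. Label these by a counter $j$ running from $N$ down to $1$. The iteration with counter $j$ uses a prediction of lead $k(j)=\lceil j/m\rceil$. Within one iteration, the counters of adjacent indices differ by $m$. An action is committed when its counter is $mJ$.

Let $\bar\Phi_j$, $H_j$ and $P_j$ be the sums over all $\tau$ of $\Phi_\tau$, $\eta_\tau^2$ and $\pi_\tau$ at counter $j$. Let $\bar\Phi_0$ be the sum of the final energies.

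*Step 1: choose the weights.* Let $\vartheta=\rho_\star/\rho$ and $g_k=(1-\vartheta)\vartheta^{k-1}$, so that $\sum_{k\ge1}g_k=1$. Put $\bar\lambda=q^{-4}-1$. For $0\le j\le N$, set

$$
\lambda_j=\begin{cases}\bar\lambda,&j\le mJ\ \text{ or }\ j\ge N-m,\\ \bar\lambda\, g_{k(j)},&\text{otherwise.}\end{cases}
$$

Define $\omega_0,\dots,\omega_N$ by $\omega_{mJ}=1$ and $\omega_{j+1}=q^2(1+\lambda_j)\omega_j$. Consecutive ratios lie in $[q^2,q^{-2}]$. Hence giving each index the weight of its current counter is admissible in every iteration.

For $j\le mJ$ we have $\omega_j=q^{2(mJ-j)}$. Also $\sum_{j\ge mJ}\lambda_j\le(2m+2)\bar\lambda$. Therefore

$$\omega_j\lesssim\rho_\star^{|k(j)-J|}\qquad(1\le j\le N). \tag{8}$$

*Step 2: sum the energy inequalities.* Put

$$S=\sum_{j=0}^N\lambda_j\omega_j\bar\Phi_j,\qquad Z=\sum_{j=1}^N\omega_jH_j\Big(\frac1{\lambda_j}+\frac1{\lambda_{j-1}}\Big).$$

Sum (4) over all iterations. On the left,

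$$\sum_{j=1}^N\omega_j(\bar\Phi_{j-1}-q^2\bar\Phi_j)\ge q^2S-q^{-2}\omega_N\bar\Phi_N .$$

By Cauchy–Schwarz, the right side is $O(\sqrt{SZ}+Z)$. Absorbing the square root gives

$$S+\sum_{j=1}^N\omega_jP_j\lesssim\omega_N\bar\Phi_N+Z .$$

Smoothness of $C$ and the last claim of Lemma 3 now give

$$
\mathrm{Reg}\le P_{mJ}+\frac L2\|\boldsymbol x-\boldsymbol x^*\|^2\lesssim P_{mJ}+\bar\Phi_{mJ}+\bar\Phi_{mJ-1}+H_{mJ}\lesssim\omega_N\bar\Phi_N+Z. \tag{9}
$$

The last step uses $\lambda_{mJ}=\lambda_{mJ-1}=\bar\lambda$ and $\omega_{mJ-1}\ge\omega_{mJ}=1$.

*Step 3: bound the errors.* Strong convexity gives

$$\|\boldsymbol x-\boldsymbol x^*\|^2\le\frac2\alpha\mathrm{Reg},\qquad\|\boldsymbol x(0)-\boldsymbol x^*\|^2\le\frac2\alpha\mathrm{Reg}(\phi).$$

In the first iteration of an index, $E(y)\le\frac12\|y-x^*\|^2$ and $\|w\|\le\|y-x^*\|$. Hence $\bar\Phi_N\lesssim\mathrm{Reg}(\phi)$.

The term $\epsilon$ can be nonzero only at leads $1$ and $W$. Its norm is at most $l_d/M$ times the total error of the adjacent frozen values. So, with $k=k(j)$,

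$$
H_j\lesssim\|\boldsymbol\delta(k)\|^2+\|\boldsymbol\delta(\min(k+1,W))\|^2+\mathbb 1_{(k=1)}\mathrm{Reg}+\mathbb 1_{(k=W)}\mathrm{Reg}(\phi).
$$

Both $\lambda_j$ and $\lambda_{j-1}$ are at least $\bar\lambda g_k$, and both equal $\bar\lambda$ if $k\in\{1,W\}$. Moreover, $\rho_\star^k/g_k\le\rho^k/(\rho-\rho_\star)$. Substituting these bounds and (8) into (9),

$$
\mathrm{Reg}\le K_0\rho_\star^J\,\mathrm{Reg}+K_0\rho_\star^{-J}\Big[\rho_\star^W\mathrm{Reg}(\phi)+\frac1{\rho-\rho_\star}\sum_{k=1}^W\rho^{k-1}\|\boldsymbol\delta(k)\|^2\Big],
$$

where $K_0\ge1$ is a constant independent of $J$ and $\rho$.

Choose $J$ to be the least positive integer with $K_0\rho_\star^J\le1/2$. The theorem follows with $K=2K_0\rho_\star^{-J}$. If $W<J$, it holds because $\mathrm{Reg}=\mathrm{Reg}(\phi)$ and $K\rho_\star^W\ge1$. ∎

## C Proof of Theorem 2

Replacing every function $f$ by $\sigma^2f(\cdot/\sigma)$, and $\mathbb X$ by $\sigma\mathbb X$, preserves Assumption 1. It multiplies gradients by $\sigma$ and regrets by $\sigma^2$. It therefore suffices to prove (i) and (ii) up to constant factors, for any $\mathbb X$ containing a ball about $0$ of sufficiently large constant radius. We take $\gamma_0\le(1+q)/2$, so that all constants are uniform in $\gamma$.

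### C.1 The construction

Let $N=m(T+W+1)$, and let $u_1,\dots,u_N$ be a uniformly random orthonormal frame in $\mathbb R^n$. Put

$$\mu=\alpha-\beta\frac{(1-\gamma^m)^2}{\gamma^m}>0,\qquad\kappa=\frac{\mu}{M(1-\gamma)^2}.$$

Equation (2) says exactly that $\kappa=1+\mu/M$ when $\gamma=q$. Both sides are smooth in $\gamma$, so

$$|\kappa-1-\mu/M|\lesssim\gamma-q. \tag{10}$$

For $W\le t\le T+1$, define the targets

$$b_t=\sum_{i=mt}^N\gamma^{i-mt}u_i .$$

For $W\le t\le T$, the vector $h_t=b_t-\gamma^mb_{t+1}$ involves only $u_{mt},\dots,u_{mt+m-1}$.

For $W<t\le T$, define

$$
v_{t,j}=\sum_{i=mt}^{j-1}\gamma^{i-mt}u_i+\frac{\gamma^{j-mt}}{1-\gamma}u_j\quad(mt\le j\le N),\qquad v_{t,N+1}=b_t .
$$

The coordinates of each $v_{t,j}$ in the frame are nonnegative and sum to at most $1/(1-\gamma)$. For $0\le k\le W$, define the centers

$$
w_{t,k}=\Big(1+\frac\mu M\Big)b_t+\Big(\kappa-1-\frac\mu M\Big)\sum_{i=m(t+W-k+1)}^N\gamma^{i-mt}u_i .
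$$

For a small $\varepsilon\in(0,\frac1{N+1}]$, fixed in Step 2 below, let

$$
\psi_{t,k}(x)=\min_z\Big\{\max_{mt\le j\le N+1}\ell_j(z)+\frac M2\|x-z\|^2\Big\},\qquad\ell_j(z)=\mu\langle v_{t,j},w_{t,k}-z\rangle-\varepsilon j .
$$

As a Moreau envelope, $\psi_{t,k}$ is convex and $M$-smooth. It is also $O(1)$-Lipschitz, and $|\psi_{t,k}(0)|\lesssim1$. For fixed $t$, these functions are translates of one another.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Set

$$
\begin{aligned}
Q(x)&=\frac{\alpha+\varepsilon M/2}{2}\|x\|^2,\\
F_{t,k}(x)&=Q(x)+(1-\varepsilon)\,\chi(\|x\|/R)\Big[\psi_{t,k}(x)+\beta\langle h_{t-1}-\gamma^{-m}h_t,x\rangle\Big].
\end{aligned}
$$

The gradient of $F_{t,k}$ is Lipschitz. In its almost-everywhere Hessian, the terms involving derivatives of $\chi$ have operator norm $O(1/R)$. The remaining terms have spectrum in $[\alpha+\varepsilon M/2,\ l_f-\varepsilon M/2]$. So Assumption 1 holds for some $R\ge\max_t\|b_t\|\ge1$ that depends on $\varepsilon$ but not on $n$.

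The instance is as follows.

- For $t\le W$, the cost $f_t$ and all its predictions equal $Q$.
- For $t>W$, the cost is $f_t=F_{t,0}$. Its prediction $f_{t|t-k}$ is $F_{t,k}$ if $1\le k\le W$, and $Q$ if $k>W$.

In particular, all initial predictions equal $Q$ and say nothing about the frame.

### C.2 A supportive lemma

Let $\psi^i_{t,k}$ be defined like $\psi_{t,k}$, with the maximum restricted to $j\le i$. The numbers $\langle v_{t,j},w_{t,k}\rangle$ do not depend on the frame. Hence $\psi^i_{t,k}$ depends on the frame only through $u_1,\dots,u_i$.

**Lemma 4 (One new direction per batch).** *Let $m(t+W-k+1)\le i\le N$ and $\xi\le\varepsilon(1-\gamma)/(2\mu)$. If $|\langle x,u_j\rangle|\le\xi$ for all $j\ge i$, then $\psi_{t,k}$ and $\psi^i_{t,k}$ have the same value and gradient at $x$.*

*Proof.* Drop the subscripts $t,k$, and write $a_l=\gamma^{l-mt}$. The minimizer defining $\psi^i(x)$ is $z=x+\frac\mu Mv$ for some $v\in\mathrm{conv}\{v_j:j\le i\}$.

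Fix $j>i$. The vector $v_j-v_i$ has coordinate $-a_{i+1}/(1-\gamma)$ at $i$, and coordinates $a_l$ for $i<l<j$. If $j\le N$, it has coordinate $a_j/(1-\gamma)$ at $j$. Its other coordinates vanish.

The vector $w-\frac\mu Mv$ has coordinate $\kappa a_l$ at each $l>i$. Its coordinate at $i$ is at least

$$\kappa a_i-\frac{\mu a_i}{M(1-\gamma)}=\kappa a_{i+1}.$$

Therefore

$$
\Big\langle v_j-v_i,\ w-\frac\mu Mv\Big\rangle\le\frac{\kappa}{1-\gamma}\Big[-a_{i+1}^2+(1-\gamma)\sum_{i<l<j}a_l^2+a_j^2\Big]\le0,
$$

where the last step uses $(1-\gamma)a_l^2\le a_l^2-a_{l+1}^2$. It follows that

$$\ell_j(z)-\ell_i(z)\le-\mu\langle v_j-v_i,x\rangle-\varepsilon\le\frac{2\mu\xi}{1-\gamma}-\varepsilon\le0 .$$

So $\psi(x)\le\psi^i(x)$. Since $\psi\ge\psi^i$ everywhere and both are differentiable, their values and gradients agree at $x$. ∎

### C.3 Proof of Theorem 2

*Step 1: the prediction errors.* We have $\|\nabla F_{t,0}-\nabla Q\|\lesssim1$ everywhere. This gives (i), and (ii) for $k>W$.

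For $k\le W$, the functions $\psi_{t,k}$ and $\psi_{t,0}$ are translates of one smooth Lipschitz function. Their values and gradients thus differ by $O(\|w_{t,k}-w_{t,0}\|)$. By (10),

$$\delta_t(k)\lesssim\|w_{t,k}-w_{t,0}\|\lesssim(\gamma-q)\gamma^{m(W-k)}.$$

*Step 2: a nearly optimal comparator.* Let $\bar x_t=0$ for $t\le W$ and $\bar x_t=b_t$ for $t>W$.

First take $\varepsilon=0$ and omit the cutoff, which equals $1$ at the comparator. All pieces $\ell_j$ are then active at $w_{t,0}$, so $-\mu b_t$ is a subgradient of their maximum there. Hence

$$\nabla\psi_{t,0}\Big(w_{t,0}-\frac\mu Mb_t\Big)=-\mu b_t .$$

Smoothness and (10) give $\|\nabla\psi_{t,0}(b_t)+\mu b_t\|\lesssim(\gamma-q)\gamma^{mW}$.

For $W+1<t<T$, the definition of $h_t$ gives

$$
\begin{aligned}
\nabla_tC(\bar{\boldsymbol x})&=\alpha b_t+\nabla\psi_{t,0}(b_t)+\beta(h_{t-1}-\gamma^{-m}h_t)+\beta(2b_t-b_{t-1}-b_{t+1})\\
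&=\big(\alpha+\beta(2-\gamma^m-\gamma^{-m})\big)b_t+\nabla\psi_{t,0}(b_t)\\
&=\mu b_t+\nabla\psi_{t,0}(b_t).
\end{aligned}
$$

The partial gradient is zero for $t<W$, and it is $O(1)$ for $t\in\{W,W+1,T\}$. Therefore

$$\|\nabla C(\bar{\boldsymbol x})\|^2\lesssim1+(\gamma-q)^2\gamma^{2mW}T. \tag{11}$$

As $\varepsilon\to0$, the $M$-smooth functions $\psi_{t,0}$ converge uniformly, so their gradients converge. The norm in (11) does not depend on $n$ or on the frame. We can thus fix $\varepsilon>0$, independently of both, so that (11) still holds. By strong convexity,

$$
\mathrm{Reg}\ge C(\boldsymbol x)-C(\bar{\boldsymbol x})\ge\frac\alpha4\|\boldsymbol x-\bar{\boldsymbol x}\|^2-\frac1\alpha\|\nabla C(\bar{\boldsymbol x})\|^2. \tag{12}
$$

*Step 3: each action misses a direction.* Give the $m$ batches of stage $t$ the levels $m(t+W),\dots,m(t+W)+m-1$. Levels increase by one from each batch to the next.

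The function $F_{\tau,k}$ can be queried at stage $t$ only if $\tau-k\le t-1$. The level $i$ of such a query satisfies

$$i\ge m(\tau+W-k+1)\ge m(\tau+1). \tag{13}$$

Consider an auxiliary run with the same random seed, in which level-$i$ queries are answered with $\psi^i_{\tau,k}$ in place of $\psi_{\tau,k}$. By (13), these answers, including the terms in $h_{\tau-1}$ and $h_\tau$, involve only $u_1,\dots,u_i$. So in this run, the level-$i$ queries are functions of the seed and $u_1,\dots,u_{i-1}$. The same is true of the action $x_t$ if we assign it level $m(t+W+1)$.

Let

$$\xi=\min\Big\{\frac{\varepsilon(1-\gamma)}{2\mu},\ \frac{\gamma^{m(W+1)}}2\Big\}.$$

Take a query point or action $x$ of level $i$ in the auxiliary run, and take $j\ge i$. Given the seed and $u_1,\dots,u_{i-1}$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. Markov's inequality gives

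$$\mathbb P\big(\|x\|\le2R,\ |\langle x,u_j\rangle|>\xi\big)\le\frac{4R^2}{\xi^2(n-N)}.$$

There are at most $T(mB+1)N$ such events. For large $n$, none occurs with probability at least $1/2$.

Suppose none occurs. Every auxiliary answer is then the true answer: by Lemma 4 if $\|x\|\le2R$, and by the cutoff otherwise. By induction on the batches, the real run equals the auxiliary run.

For $t>W$ we have $\langle b_t,u_{m(t+W+1)}\rangle=\gamma^{m(W+1)}$. So

$$\|x_t-b_t\|\ge\tfrac12\gamma^{m(W+1)}$$

if $\|x_t\|\le2R$. The same bound holds if $\|x_t\|>2R$, since the distance is then at least $R\ge1$.

*Step 4: completing the proof.* By (11), (12) and Step 3, with probability at least $1/2$,

$$
\mathrm{Reg}\ge\frac{\alpha}{16}(T-W)\gamma^{2m(W+1)}-K_1-K_1(\gamma-q)^2\gamma^{2mW}T
$$

for a constant $K_1$. Since $T\ge2W$, the first term is at least $c_2\gamma^{2mW}T$, where $c_2=\alpha q^{2m}/32$.

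Choose $\gamma_0$ so that $K_1(\gamma_0-q)^2\le c_2/4$. The hypothesis on $T$ gives $\gamma^{2mW}T\ge1/c$, so $K_1\le\frac{c_2}4\gamma^{2mW}T$ if $c$ is small enough. Regret is always nonnegative. Its expectation over the frame and the seed is therefore at least $\frac{c_2}4\gamma^{2mW}T$, and some fixed frame does at least as well. Rescaling as at the start of this appendix proves (i)–(iii). ∎

**Parametric form.** Let $\bar\delta_0=0$ and $\bar\delta_k=(\gamma-q)\gamma^{m(W-k)}\le1/2$ for $1\le k\le W$. Label $Q$ by $\theta=0\in\mathbb R^T$, and label $F_{t,k}$ by $1-\bar\delta_k$ times the $t$-th standard basis vector. These labels do not depend on the frame.

Since $\bar\delta_k\le\gamma^m\bar\delta_{k+1}$, Step 1 shows that the gradient is $O(1)$-Lipschitz in $\theta$ on this parameter set. The parameter errors satisfy (ii). So the lower bound also holds in the model of [1], for algorithms that see $\theta$ but access $f(\cdot\,;\theta)$ through queries.

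## D Proofs of Corollaries 1 and 2

Let $\phi_0$ be the oracle that always returns $0$. With quadratic $d$, $x_0=0$ and $\|\nabla f_t(0)\|\le1$, strong convexity gives

$$\mathrm{Reg}(\phi_0)\le\frac{\|\nabla C(0)\|^2}{2\alpha}\le\frac T{2\alpha}.$$

**Corollary 1.** The upper bound is Theorem 1 with $\phi_0$. The lower bound is Theorem 2 with $\gamma=q$. ∎

**Corollary 2.** Theorem 1 gives $\zeta_\star(\rho)\le K/(\rho-\rho_\star)$ for $\rho>\rho_\star$.

Conversely, let $\zeta$ be achievable for $\rho$. Take $\gamma\in(q,\gamma_0]$ with $\gamma^{2m}>\rho$. Apply (1), with $\phi_0$, to the instance of Theorem 2, and divide by $\gamma^{2mW}T$. This gives

$$
c\le\frac A{2\alpha}\Big(\frac\rho{\gamma^{2m}}\Big)^W+\zeta(\gamma-q)^2\sum_{k=1}^W\frac{\rho^{k-1}}{\gamma^{2mk}} .
$$

Letting $W\to\infty$,

$$\zeta\ge c\,\frac{\gamma^{2m}-\rho}{(\gamma-q)^2}. \tag{14}$$

If $\rho\le\rho_\star=q^{2m}$, the right side tends to infinity as $\gamma\downarrow q$. So no finite $\zeta$ is achievable.

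If $\rho$ is slightly larger than $\rho_\star$, choose $\gamma$ with $\gamma^{2m}=2\rho-\rho_\star$. Then $\gamma-q\lesssim\rho-\rho_\star$, and (14) gives $\zeta\gtrsim1/(\rho-\rho_\star)$. ∎
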